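\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathsf U}
\newcommand{\ek}{\mathsf{ek}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\bin}{\operatorname{bin}}
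\newcommand{\bits}{\{0,1\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\title{Cryptographic Hardness of Learning Monotone DNF\\
under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that monotone DNF formulas cannot be PAC learned in polynomial time
from noiseless, uniformly distributed examples, assuming that circular learning
with errors in dimension $d$, with polynomial modulus, requires circuits of size
$2^{d^c}$ for some $c>1/2$. This is a quantitative form of the assumption used
to bootstrap fully homomorphic encryption. Under it, learning $n$-term monotone
DNFs on $n$ variables takes time $n^{(\log n)^{2c-1-o(1)}}$, even with arbitrary
hypotheses and error $1/2-o(1)$. If the assumption holds for every $c<1$, then
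the exponent in Verbeurgt's $n^{O(\log n)}$-time algorithm of 1990 is optimal up
to a factor $(\log n)^{o(1)}$. The previous superpolynomial lower bound, due to
Foroughmand-Araabi and Goliaei, applies only to statistical-query learners.
The proof lets the secret key determine which variables are read together by a
rare monotone gate. Each variable looks up its value in a random table, at an
address derived from a ciphertext. A homomorphic computation chooses the
plaintext so that the resulting labeled example has the correct distribution
up to exponentially small error.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Valiant~\cite{Val84} showed that monotone DNF formulas can be learned in
polynomial time with membership queries. With random examples from an arbitrary
distribution, they are as hard to learn as general DNF formulas~\cite{KLPV87},
for which hardness is known under several assumptions~\cite{DSS16,DV21,Var26}.
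That equivalence replaces each negated literal by a new variable, so it gives no
information about the uniform distribution $\U_n$. Whether monotone DNF can be
learned in polynomial time from uniform examples is a long-standing open problem
of computational learning theory~\cite{BBL98,Ser04,JLSW11,FLS11}.

Monotonicity is a real help under $\U_n$. The influence of each variable can be
estimated from examples, so juntas and parities, the usual sources of hard DNFs,
are no longer an obstacle. Polynomial-time algorithms are known for monotone DNFs
with $2^{O(\sqrt{\log n})}$ terms~\cite{Ser04}, for monotone decision trees at
constant error~\cite{OS07}, and for random monotone DNFs~\cite{Sel08,JLSW11}.
For arbitrary monotone DNFs of polynomial size, the best bound is still the
$n^{O(\log n)}$ of Verbeurgt~\cite{Ver90}; see also~\cite{Fel12}.

Lower bounds have concerned either richer classes or restricted learners.
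Dachman-Soled et al.~\cite{DLM+09} gave cryptographic hardness results for
monotone circuits of larger depth. Feldman, Lee, and Servedio~\cite{FLS11}
proved statistical-query lower bounds at depths $3$ and $4$. Recently
Foroughmand-Araabi and Goliaei~\cite{FG26} reached depth $2$ in the
statistical-query model and deduced that monotone DNF is not evolvable. They
point out that learning from labeled examples remains open. The distinction
matters, since parities are hard for statistical queries and easy to learn from
examples.

In this work, we give a negative answer for all efficient learners, under a
cryptographic assumption. The reduction produces uniform examples with no label
noise, and its quantitative form nearly matches Verbeurgt's bound.

\subsection{The main reduction}

A \emph{learner on $n$ variables with time $T$ and advantage $\zeta$} is a
randomized algorithm with the following guarantee. Let $F:\bits^n\to\bits$ be any
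monotone DNF with at most $n$ terms. Given independent examples $(X,F(X))$ with
$X\sim\U_n$, the algorithm runs for at most $T$ steps and outputs a hypothesis
that can be evaluated in $T$ steps. With probability at least $2/3$, the
hypothesis has error at most $1/2-\zeta$ under $\U_n$. The hypothesis need not be
a DNF or be monotone. We write $\log$ for the base-$2$ logarithm.

A \emph{parameter family} for learning with errors (LWE)~\cite{Reg09} specifies,
for each dimension $d$, a prime $q\le d^{O(1)}$, an integer $1\le E\le q/d^5$, a
key distribution on $\F_q^d$, and an error distribution on the integers in
$[-E,E]$. An \emph{LWE sample} for the key $\sigma$ is a row
$(\bu,\ip{\bu}{\sigma}+e)\in\F_q^{d+1}$, where $\bu$ is uniform and $e$ is an
independent error. Put $\ell=(d+1)\lceil\log q\rceil$. Let
$\bin(\bc)\in\bits^\ell$ list the binary digits of a row $\bc\in\F_q^{d+1}$, and
let $\mathbf H\in\F_q^{\ell\times(d+1)}$ be the matrix of powers of two with
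$\bin(\bc)\mathbf H=\bc$.

\begin{definition}\label{def:circular}
Draw a key $\sigma$, with binary digits $\sigma[i]$ for
$1\le i\le d\lceil\log q\rceil$. Let $Z_0$ consist of $3\ell$ LWE samples and let
each $Z_i$ consist of $\ell$ LWE samples, all independent given $\sigma$. The
\emph{evaluation key} is
\[
 \ek=\bigl(Z_0,\ (Z_i+\sigma[i]\,\mathbf H)_{i\ge1}\bigr).
\]
\emph{Circular LWE is $S(d)$-hard} if there is a parameter family for which, for
all large $d$, no circuit of size $S(d)$ distinguishes $\ek$ from uniformly random
matrices of the same shape with advantage $1/2$.
\end{definition}

The evaluation key is a public key together with Gentry--Sahai--Waters
encryptions~\cite{GSW13} of the digits of the secret key. Publishing such
encryptions is what makes Gentry's bootstrapping~\cite{Gen09} possible;
see~\cite{HLL23,MV24} for formulations and discussion of the assumption. As far
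as we know, the best attacks are those on ordinary LWE. They take time
$2^{d^{1-o(1)}}$, even for very small keys and errors~\cite{KF15,LV26}.

\begin{theorem}[Main reduction]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every
parameter family and all sufficiently large $d$. Suppose that
\[
 2^{C\sqrt d\,\log^5 d}\le n\le T\le 2^{d/4}
\]
and that there is a learner on $n$ variables with time $T$ and advantage
$2^{-\sqrt d}$. Then some circuit of size $T^C$ distinguishes $\ek$ from uniform
with advantage at least $1/2$.
\end{theorem}

\subsection{Non-learnability of monotone DNF}

\begin{corollary}\label{cor:hard}
Suppose that circular LWE is $2^{d^c}$-hard for a constant $c\in(1/2,1)$. Then
learning $n$-term monotone DNF under $\U_n$, even with advantage
$2^{-\sqrt{\log n}}$, requires time
\[
 2^{\Omega\left((\log n)^{2c}/(\log\log n)^{10c}\right)}
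 =n^{(\log n)^{2c-1-o(1)}}.
\]
In particular, monotone DNF is not PAC learnable in polynomial time under the
uniform distribution. If the assumption holds for every $c<1$, the optimal
running time at any constant error below $1/2$ is $n^{(\log n)^{1\pm o(1)}}$.
\end{corollary}
\begin{proof}
Given a large $n$, take the largest $d$ with $C\sqrt d\log^5d\le\log n$. Then
$d=\Theta(\log^2n/(\log\log n)^{10})$, so $d\ge\log n$ and $\log n=o(d^c)$.
For a learner with time $T$, put $T'=\max(T,n)$. Either $T'>2^{d/4}$, or
Theorem~\ref{thm:main} gives $(T')^C>2^{d^c}$. In both cases
$T'\ge2^{d^c/C}>n$, and hence $T=T'$. The upper bound in the last statement is
from~\cite{Ver90}.
\end{proof}

\begin{remark}
Some assumption is necessary, since monotone DNF is learnable in polynomial time
if $\mathrm P=\mathrm{NP}$. Our proof uses circularity in an essential way, and
we do not obtain the result from ordinary LWE. The reduction is nonuniform: it
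takes as advice a gate that depends only on $d$, and some acceptance
probabilities determined by that gate.
\end{remark}

\section{Proof overview}\label{sec:overview}

Write $\chi_i(x)=2x_i-1$, $\chi_S=\prod_{i\in S}\chi_i$, and
$\wh H(S)=\E_{\U}[H\chi_S]$. The Hamming weight of $x$ is $|x|$. Distances between
distributions are total variation distances.

As in~\cite{FG26}, the target is a disjunction of copies of a rare monotone gate
$G$ on disjoint blocks of variables. Conditioned on $G=0$, every small set of
inputs of $G$ is almost exactly product distributed. In our family the partition
into blocks is determined by the key $\sigma$. Following the plan of Kearns and
Valiant~\cite{KV94}, we generate labeled examples from public data. The main
difficulty is that these examples must be uniformly distributed.

From $\ek$ one can compute an encryption of any efficient function of $\sigma$,
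with a distribution that depends only on the plaintext (Section~\ref{sec:enc}).
We cannot decrypt it, so we let each block of variables act on the plaintext
collectively. Every variable is named by a possible value of a share of $\sigma$,
and a block consists of variables whose names form a valid polynomial
sharing~\cite{Sha79}. From a ciphertext and its own name, each variable computes
a short address. The addresses in a block form a codeword of a small code, and
this codeword determines the plaintext (Section~\ref{sec:family}). Naming
variables by possible pieces of an LWE key is also the basis of Vardi's
distribution-free lower bound for juntas~\cite{Var26}, which has the same
threshold $c>1/2$.

Each variable now reads its value from its own random table at its address. The
code is so small, and $G$ so rare, that hardly any codewords make $G$ fire on any
block. A computation under the encryption can therefore inspect all codewords
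and pick a plaintext none of whose codewords fire. We choose the plaintext by a
rule that is multilinear in the values of the gate. When the rule is expanded,
every term of low order that involves an unused codeword nearly vanishes,
because one of its codewords shares only a few table entries with the others.
Terms of high order are negligible because $G$ is rare. This identifies the
output distribution up to error $2^{-\Omega(d)}$ (Section~\ref{sec:sample}).

The same rule can raise the firing probability, though only by a factor $O(d)$.
To generate positive examples we use many groups of blocks, visit them in cyclic
order from a random start, and raise the firing probability until one of them
fires (Section~\ref{sec:examples}). If $\ek$ is replaced by uniform matrices, the
labels become almost independent of the points, and no learner can succeed.

The key must fit into the shares seen by a few inputs of $G$. We therefore need
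the product property on sets of about $\sqrt d$ inputs, whereas~\cite{FG26}
proves it for sets of fixed size. Section~\ref{sec:main} states the gate theorem
we need and deduces Theorem~\ref{thm:main}. The gate is built in
Sections~\ref{sec:mixture} and~\ref{sec:calibration}. It keeps the triggers,
pools, Gamma integral, and binary selectors of~\cite{FG26}, with a different
analysis that allows the order to grow.

Throughout, $d$ is sufficiently large. Our algorithms make random choices with
rational probabilities, and we treat these choices as exact. Implementing them
with fair coins adds an error that can be made smaller than $2^{-d^2}$ per choice
at polynomial cost.

\section{From circular LWE to encrypted functions of the key}\label{sec:enc}

A \emph{ciphertext} is a row $\bc=(\bu,c_0)\in\F_q^{d+1}$, and its \emph{phase} is
$\varphi(\bc)=c_0-\ip{\bu}{\sigma}$. Set
\[
 M=400d^2,\qquad \mathcal M=\{0,\ldots,M-1\},\qquad \Delta=\lfloor q/M\rfloor.
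\]
For $v\in\F_q$, let $\dec(v)$ be the $\kappa\in\mathcal M$ for which $\kappa\Delta$
is nearest to $v$ modulo $q$, with ties broken in a fixed way.

The next lemma combines known techniques: bootstrapping through branching
programs~\cite{Gen09,BV14,CGGI16}, its use for key-dependent
messages~\cite{BHHI10}, and the sanitization of Ducas and
Stehl\'e~\cite{DS16}. We include a proof for our parameters.

\begin{lemma}\label{lem:enc}
There is a randomized algorithm $\Enc(\ek,\mathcal C)$, running in time
$\poly(d,|\mathcal C|)$, that takes a circuit $\mathcal C$ from the digits of the
key to $\mathcal M$ and returns a ciphertext, with the following properties.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$ over $(\sigma,\ek)$, there are distributions
$\mathcal D_\kappa$ for $\kappa\in\mathcal M$, each supported on ciphertexts with
$\dec(\varphi(\bc))=\kappa$, such that for every $\mathcal C$ the output is within
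$2^{-d}$ of $\mathcal D_{\mathcal C(\sigma)}$.
\item[(b)] With probability $1-o(1)$ over uniform matrices $\ek$, for every
$\mathcal C$ the output is within $2^{-d}$ of uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a deterministic branching program of length at most $\ell$ that reads
digits of $\sigma$ and outputs an element of $\F_q$. Assign the ciphertext $(0,v)$
to a sink with output $v$. If a node reads $\sigma[i]$, and its $0$-successor and
$1$-successor have ciphertexts $\bc$ and $\bc'$, assign it
\[
 \bc+\bin(\bc'-\bc)\,(Z_i+\sigma[i]\mathbf H)
 =\bc+\sigma[i](\bc'-\bc)+\bin(\bc'-\bc)Z_i.
\]
Its phase is within $\ell E$ of the phase at the successor chosen by $\sigma$.
The phase at the root is therefore within $E_1=\ell^2E$ of the program's output.

Call a ciphertext \emph{fresh for $\kappa$} if its phase is within $E_1$ of
$\kappa\Delta$. Since $q\ge d^5E$, we have $22E_1<\Delta/2$. For given $\bc,\bc'$,
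any function of $(\varphi(\bc),\varphi(\bc'))$ has a branching program of width
$q^2$, which maintains two partial sums. Thus we can apply any function
$\mathcal M^2\to\mathcal M$ to two decrypted values and obtain a fresh ciphertext
for the result. One-node programs give fresh ciphertexts for the digits of
$\sigma$. Evaluating $\mathcal C$ gate by gate and assembling its output bits
yields a ciphertext that is fresh for $\kappa=\mathcal C(\sigma)$.

To \emph{mask} a ciphertext, add $\mathbf rZ_0+(0,e)$, where
$\mathbf r\in\bits^{3\ell}$ and the integer $e\in[-20E_1,20E_1]$ are uniform.
A masked fresh ciphertext still decrypts to $\kappa$, so the previous paragraph
lets us make it fresh again. The algorithm masks and refreshes $d$ times, masks
once more, and returns the result.

For a uniform matrix $Z$ with $3\ell$ rows and at most $d+1$ columns, the leftover
hash lemma~\cite{HILL99} bounds the expected distance of $\mathbf rZ$ from uniform
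by $(q^{d+1}2^{-3\ell})^{1/2}\le2^{-\ell}$. The distance is thus at most $2^{-d}$
with probability $1-o(1)$. Applied to the last mask, this proves (b).

For (a), suppose the same bound holds for the first $d$ columns of $Z_0$. Mask a
ciphertext that is fresh for $\kappa$. Given $\mathbf r$, its phase is
$\kappa\Delta+e$ shifted by at most $2E_1$. The pair $(\bu,\varphi(\bc))$ is
therefore within $1/20+2^{-d}\le1/4$ of a uniform vector paired with an
independent copy of $\kappa\Delta+e$. Hence one round of masking and refreshing
sends any two fresh ciphertexts for $\kappa$ to distributions at distance at most
$1/2$. By coupling, $d$ rounds reduce the distance to $2^{-d}$. Take
$\mathcal D_\kappa$ to be the output distribution when these rounds start from
$(0,\kappa\Delta)$.
\end{proof}

We say that we are in the \emph{real case} when the conclusion of (a) holds, and
in the \emph{null case} when the conclusion of (b) holds.

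\section{Constructing hard families from shares of the key}\label{sec:family}

For an even integer $w$, put
\begin{equation}\label{eq:gate-parameters}
 m=w^4,\quad W=w\lceil\log w\rceil^2,\quad p=2^{-w/2},\quad a=\frac{2wp}{m},\quad
 \pi(x)=(1-p)\prod_{i=1}^m\bigl(1-a\chi_i(x)\bigr).
\end{equation}
The following is a Fourier form of the product contact of~\cite{FG26}.

\begin{definition}\label{def:gate}
A \emph{$(w,t)$-gate} is a monotone DNF $G:\bits^m\to\bits$ with at most $2^{2W}$
terms such that every Fourier coefficient of $1-G-\pi$ of degree at most $t$ has
absolute value at most $2^{w-m}$.
\end{definition}

In Sections~\ref{sec:family}--\ref{sec:examples} we use the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
 k=\lceil\sqrt d\rceil,\quad h=\lceil2\log d\rceil,\quad \tau=2k+h,\quad
 t=(h+1)\tau,\quad w=2k\lceil\log d\rceil^3,\\
 B=q^{hk},\quad N=mB,\quad V=Bq^\tau,\quad P=Bp,\quad
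 K=\lceil(\ln2)/P\rceil,\quad n_d=2^{3W},
\end{gathered}
\end{equation}
and assume that a $(w,t)$-gate $G$ is given. Since $d^5\le q\le d^{O(1)}$,
\begin{equation}\label{eq:sizes}
 t\log w=o(w),\quad V=2^{o(w)},\quad B\ge2^{\sqrt d\log^2d},\quad
 \tau,m<q,\quad \log n_d=\Theta(\sqrt d\log^5d).
\end{equation}
Let $\mu$ denote the product distribution with $\E_\mu\chi_i=-a$, on any number of
bits. Set
\[
 \gamma=\frac{1-G}{\pi}-1,\qquad \delta=3wp.
\]

\begin{lemma}\label{lem:gamma}
We have $-1\le\gamma\le\delta$. For every $I\subseteq[m]$ with $|I|\le t$ and every
value of $x_I$,
\[
 \abs{\E_\mu[\gamma\mid x_I]}\le2^{-m/2},\qquad
 \E_\mu\bigl[|\gamma|\bigm|x_I\bigr]\le3\delta.
\]
\end{lemma}
\begin{proof}
The pointwise bounds follow from $\pi\ge1-(2w+1)p$. The density of $\mu$ with
respect to $\U_m$ is proportional to $\pi$, so
\[
 \E_\mu[\gamma\mid x_I]=\frac{\E_{\U}[1-G-\pi\mid x_I]}{\E_{\U}[\pi\mid x_I]}.
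\]
The numerator is at most $2^{t+w-m}$ in absolute value, and the denominator is at
least $1/2$. The last bound follows from $|\gamma|\le2\delta-\gamma$.
\end{proof}

\paragraph{Blocks and targets.}
For $j\in[m]\subset\F_q$, let $\mathcal R_j=\F_q[X]/(X-j)^h$. A \emph{group} has
$N$ variables, indexed by the pairs $(j,i)$ with $j\in[m]$ and
$i\in\mathcal R_j^k$. Pad the key with zeros, split it into
$\sigma_0,\ldots,\sigma_{k-1}\in\F_q^k$, and put
\[
 S_\sigma(X)=\sum_{l=0}^{k-1}\sigma_lX^{h+l}\in\F_q[X]^k.
\]
Let $\mathcal B$ be the set of the $B$ vectors in $\F_q[X]^k$ whose entries have
degree less than $h$. For $b\in\mathcal B$, the $j$th variable of \emph{block $b$}
is
\[
 \bigl(j,\ (b+S_\sigma)\bmod(X-j)^h\bigr).
\]
Reduction modulo $(X-j)^h$ is a bijection from $\mathcal B$ to $\mathcal R_j^k$,
so the blocks partition the group. For $z\in\bits^N$, let $z_b\in\bits^m$ be its
restriction to block $b$. Define
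\[
 \Phi_\sigma(z)=\bigvee_{b\in\mathcal B}G(z_b),\qquad
 F_\sigma\bigl((z^g)_{g\in\Z_K}\bigr)=\bigvee_{g\in\Z_K}\Phi_\sigma(z^g).
\]
Since $KB\le2/p$, the target $F_\sigma$ is a monotone DNF with at most $n_d$
variables and at most $n_d$ terms.

\paragraph{Addresses.}
Given a ciphertext $\bc=(\bu,c_0)$, pad and split $\bu$ in the same way as the key,
and put $U_\bc=\sum_l\bu_lX^{k-1-l}$. The \emph{address} of the variable $(j,i)$ is
\[
 c_0X^{h+k-1}-\ip{U_\bc}{i}\in\mathcal R_j.
\]
It can be computed without the key. The addresses in block $b$ are the residues
modulo $(X-j)^h$ of the single polynomial
\begin{equation}\label{eq:fb}
 f_{\bc,b}=c_0X^{h+k-1}-\ip{U_\bc}{b+S_\sigma},\qquad
 \deg f_{\bc,b}<\tau,\qquad [X^{h+k-1}]f_{\bc,b}=\varphi(\bc).
\end{equation}
The last identity holds because $\ip{U_\bc}{b}$ has degree at most $h+k-2$, while
the coefficient of $X^{h+k-1}$ in $\ip{U_\bc}{S_\sigma}$ is $\ip{\bu}{\sigma}$.

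We need one expansion property of these residues. It is a small-set version of
the theorem of Kalev and Ta-Shma on multiplicity codes~\cite{KT22}, and the proof
follows their use of differential equations.

\begin{lemma}\label{lem:isolate}
Let $A$ be a nonempty set of at most $d+1$ polynomials over $\F_q$ of degree less
than $\tau$. There is $f\in A$ such that, for all but at most $h\tau$ values of
$j\in\F_q$, no other $g\in A$ satisfies $g\equiv f\pmod{(X-j)^h}$.
\end{lemma}
\begin{proof}
For a multilinear $Q\in\F_q[Y_0,\ldots,Y_{h-1}]$, write
$Q[f]=Q(f,f',\ldots,f^{(h-1)})$. This polynomial in $X$ has degree less than
$h\tau$. Requiring $Q[f]=0$ for all $f\in A$ imposes at most $(d+1)h\tau<2^h$
linear conditions, so there is a nonzero solution. No such solution is constant.
Choose one whose last variable $Y_e$ has the least possible index, and write
$Q=Y_eQ_1+Q_0$, where $Q_1\ne0$ and $Q_0$ involve only earlier variables. By
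minimality, $Q_1[f]\ne0$ for some $f\in A$.

Let $j$ be a point that is not a root of $Q_1[f]$. Suppose that $g\in A\setminus\{f\}$
and that $f-g$ vanishes at $j$ to order exactly $s\ge h$. Subtracting the equations
for $f$ and $g$ gives
\[
 (f-g)^{(e)}Q_1[f]=g^{(e)}\bigl(Q_1[g]-Q_1[f]\bigr)+\bigl(Q_0[g]-Q_0[f]\bigr).
\]
Since $e<s<q$, the left side vanishes at $j$ to order exactly $s-e$. The right side
lies in the ideal generated by the derivatives $(f-g)^{(l)}$ with $l<e$, so it is
divisible by $(X-j)^{s-e+1}$. This is a contradiction.
\end{proof}

\section{Sampling a group without the key}\label{sec:sample}

Set $\Lambda=100d$, so that $M=4\Lambda d$. Since $V\delta=2^{-w/2+o(w)}$, every
product $\Pi$ of at most $V$ numbers from $[0,1+\delta]$ satisfies
\begin{equation}\label{eq:products}
 0\le\Pi\le1+1/\Lambda,\qquad
 0\le1-\theta+\theta\Pi\le\Lambda+1\quad\text{for all }\theta\in[-\Lambda,1].
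\end{equation}
For $\theta\in[-\Lambda,1]$, let $\nu_{\sigma,\theta}$ be the distribution on
$\bits^N$ proportional to $\mu(z)H_{\sigma,\theta}(z)$, where
\[
 H_{\sigma,\theta}(z)=1-\theta+\theta\prod_{b\in\mathcal B}\bigl(1+\gamma(z_b)\bigr).
\]
At $\theta=1$ this distribution is supported on $\Phi_\sigma^{-1}(0)$. Negative
values of $\theta$ favor $\Phi_\sigma^{-1}(1)$.

\begin{lemma}\label{lem:sample}
There is a randomized algorithm $\Sample(\ek,\Theta)$, running in time
$\poly(n_d,|\Theta|)$, that takes a circuit $\Theta$ from keys to rational numbers
in $[-\Lambda,1]$ and returns a point of $\bits^N$. In the real case its output is
within $2^{1-d}$ of $\nu_{\sigma,\Theta(\sigma)}$. In the null case its output is
within $2^{-d}$ of $\mu$.
\end{lemma}
\begin{proof}
For each variable $(j,i)$, draw a table $y_{j,i}:\mathcal R_j\to\bits$. All entries
of all tables are independent bits with law $\mu$. For a ciphertext $\bc$, let
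$y(\bc)\in\bits^N$ be the point obtained by reading each table at the address of
its variable. For every fixed $\bc$, this point has law $\mu$.

\paragraph{The selection circuit.}
A \emph{candidate} is a pair $v=(b,f)$ with $b\in\mathcal B$ and $f\in\F_q[X]$ of
degree less than $\tau$. There are $V$ candidates. The candidate $v$ reads the
string $x_v\in\bits^m$ whose $j$th bit is the entry $f\bmod(X-j)^h$ in the table of
the $j$th variable of block $b$. Write $\gamma_v=\gamma(x_v)$. Partition the
candidates into the classes
\[
 \mathcal V_\kappa=\bigl\{(b,f):\dec([X^{h+k-1}]f)=\kappa\bigr\},\qquad
 \kappa\in\mathcal M.
\]
With $\theta=\Theta(\sigma)$, put
\[
 \alpha_\kappa=\frac1{2\Lambda}
   \Bigl(1-\theta+\theta\prod_{v\in\mathcal V_\kappa}(1+\gamma_v)\Bigr).
\]
These numbers lie in $[0,1]$ by~\eqref{eq:products}.

Draw independent uniform thresholds $r_\kappa\in[0,1]$. Build a circuit $\mathcal C$
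in which the tables and thresholds are hardwired. On input $\sigma$, it computes all
the $\alpha_\kappa$ and returns the least $\kappa$ with $r_\kappa<\alpha_\kappa$. If
there is none, it returns $0$, and we say that selection fails. The circuit has size
$\poly(n_d,|\Theta|)$. The algorithm computes $\bc=\Enc(\ek,\mathcal C)$ and returns
$y(\bc)$.

In the null case, $\bc$ is within $2^{-d}$ of a uniform ciphertext independent of
the tables, which proves the claim. In the real case, at a cost of $2^{-d}$, we may
suppose that $\bc$ has law exactly $\mathcal D_{\mathcal C(\sigma)}$ given the tables
and thresholds. Given the tables, selection succeeds with value $\kappa$ with
probability
\[
 \Psi_\kappa=\alpha_\kappa\prod_{\kappa'<\kappa}(1-\alpha_{\kappa'}).
\]
Hence, for every $z\in\bits^N$,
\begin{equation}\label{eq:output}
 \Prb[\text{selection succeeds and the output is }z]
 =\mu(z)\sum_\kappa\sum_{\bc}\mathcal D_\kappa(\bc)\,
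    \E_y\bigl[\Psi_\kappa\bigm|y(\bc)=z\bigr].
\end{equation}

\paragraph{Moments of the unused candidates.}
Fix $\kappa$, a ciphertext $\bc$ in the support of $\mathcal D_\kappa$, and a point
$z$. Write $\E'$ for expectation over the tables given $y(\bc)=z$. Let
$\mathcal Z=\{(b,f_{\bc,b}):b\in\mathcal B\}$. By~\eqref{eq:fb}, we have
$\mathcal Z\subseteq\mathcal V_\kappa$. The conditioning fixes exactly the entries
read by $\mathcal Z$, and the candidate $(b,f_{\bc,b})$ reads $z_b$.

Let $A$ be a nonempty set of at most $d+1$ candidates outside $\mathcal Z$, and put
$\gamma_A=\prod_{v\in A}\gamma_v$. We claim that
\begin{equation}\label{eq:moments}
 \abs{\E'\gamma_A}\le2^{-m/2},\qquad \E'|\gamma_A|\le(3\delta)^{|A|}.
\end{equation}
Choose a block $b$ that occurs in $A$. Candidates in other blocks read other tables.
By Lemma~\ref{lem:isolate}, some $v=(b,f)\in A$ shares at most $h\tau$ of its entries
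with the rest of $A$. Since $f\ne f_{\bc,b}$, it shares fewer than $\tau$ entries with
$\mathcal Z$. Condition on all table entries except the unshared entries of $v$. This
fixes $\gamma_{A\setminus\{v\}}$, which has absolute value at most $1$, and fixes at
most $t$ bits of $x_v$. Lemma~\ref{lem:gamma} now gives the first bound directly, and
the second by induction on $|A|$.

\paragraph{Expanding the selection probability.}
Regard $\Psi_\kappa$ as a polynomial in the variables $\gamma_v$ with
$v\notin\mathcal Z$, each ranging over $[-1,\delta]$. Its factors are multilinear and
involve disjoint sets of variables. By~\eqref{eq:products}, each factor and all its
mixed partial derivatives have absolute value at most $1$ on this box. The same is
therefore true of $\Psi_\kappa$. At the origin,
\[
 \Psi_\kappa(0)=\omega_\kappa H_{\sigma,\theta}(z),\qquad
 \omega_\kappa=\frac1{2\Lambda}\Bigl(1-\frac1{2\Lambda}\Bigr)^{\kappa}.
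\]
Taylor's theorem along the segment from the origin gives
\[
 \Bigl|\Psi_\kappa-\sum_{|A|\le d}\partial_A\Psi_\kappa(0)\,\gamma_A\Bigr|
 \le\sum_{|A|=d+1}|\gamma_A|.
\]
The coefficients $\partial_A\Psi_\kappa(0)$ are constant under $\E'$, so
\eqref{eq:moments} implies
\begin{equation}\label{eq:selection}
 \abs{\E'\Psi_\kappa-\omega_\kappa H_{\sigma,\theta}(z)}
 \le(V+1)^d2^{-m/2}+(3V\delta)^{d+1}\le2^{-2d}.
\end{equation}
Here we used $V=2^{o(w)}$, $d\le w^2$, and $m=w^4$.

We have $1-e^{-2d}\le\sum_\kappa\omega_\kappa\le1$. The blocks are independent under
$\mu$, so Lemma~\ref{lem:gamma} also gives
$|\E_\mu H_{\sigma,\theta}-1|\le2\Lambda B2^{-m/2}$. By~\eqref{eq:selection}, the
measure in~\eqref{eq:output} is thus within $O(M2^{-2d})$ of $\nu_{\sigma,\theta}$ in
$\ell_1$. Comparing total masses bounds the probability of failure by the same
quantity. These two errors sum to less than $2^{-d}$.
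\end{proof}

\section{Generating labeled examples}\label{sec:examples}

We first remove the bias of $\mu$ by conditioning on Hamming weight. Call $\xi$
\emph{typical} if $|\xi-N/2|\le\sqrt{dN}$. Let $\U^\xi$ be the uniform distribution
on the points of $\bits^N$ of weight $\xi$, and put
$P_\xi=\Prb_{\U^\xi}[\Phi_\sigma=1]$. Changing $\sigma$ only permutes the variables,
so $P_\xi$ does not depend on $\sigma$.

\begin{lemma}\label{lem:slice}
Let $\xi$ be typical. Then $P_\xi=(1\pm2^{-3\sqrt d})P$. For every rational
$r\in[0,24d/K]$ there is a rational $\theta=\theta(\xi,r)\in[-\Lambda,1]$,
efficiently computable from $\xi$, $r$, and $P_\xi$, such that
$\nu_{\sigma,\theta}$ conditioned on $|z|=\xi$ equals
\[
 r\,\U^\xi(\,\cdot\mid\Phi_\sigma=1)+(1-r)\,\U^\xi(\,\cdot\mid\Phi_\sigma=0).
\]
Moreover, $\nu_{\sigma,\theta}(|z|=\xi)\ge\frac12\U_N(|z|=\xi)$.
\end{lemma}
\begin{proof}
Under $\U^\xi$, any assignment to at most $2m$ coordinates has its uniform probability
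up to a factor $1+O(m\sqrt{d/N}+m^2/N)$. Also $|\E_{\U}G-p|\le2^{w-m}$. The first two
Bonferroni inequalities give
\[
 P_\xi=P\bigl(1+O(P+m\sqrt{d/N}+m^2/N)\bigr),
\]
and the first claim follows from~\eqref{eq:sizes}.

On the points of weight $\xi$, both $\mu(z)$ and $\Pi_\xi=\prod_b\pi(z_b)$ are
constant and independent of $\sigma$. Since $aN=2wP$, both $2^N\mu(z)$ and $\Pi_\xi$
are $1+O(wP)$. On these points,
\[
 H_{\sigma,\theta}=1-\theta+\theta(1-\Phi_\sigma)/\Pi_\xi,
\]
which depends only on $\Phi_\sigma$. Its mean under $\U^\xi$ is
$1+\theta\epsilon_\xi=1+o(1)$, where $\epsilon_\xi=(1-P_\xi)/\Pi_\xi-1=O(wP)$.
Together with $\E_\mu H_{\sigma,\theta}=1+o(1)$, this proves the last claim. It also
shows that the conditional law has the stated form with
\[
 r=\frac{(1-\theta)P_\xi}{1+\theta\epsilon_\xi}.
\]
The right side is continuous in $\theta$. It is $0$ at $\theta=1$ and is
$(100+o(1))dP>24d/K$ at $\theta=-\Lambda$. We obtain $\theta(\xi,r)$ by solving this
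equation, which is linear in $\theta$.
\end{proof}

A positive example needs at least one group to fire. If the groups are visited in a
fixed order, the last one must sometimes fire with probability $1$, which is outside
the range of Lemma~\ref{lem:slice}. A random starting point avoids this.

\begin{lemma}\label{lem:start}
Let $p_g\in[1/(2K),1/K]$ be rational for $g\in\Z_K$. Let $e\in\bits^{\Z_K}$ have
independent coordinates with means $p_g$, conditioned on $e\ne0$. There is a random
$S\in\Z_K$, jointly distributed with $e$, such that with probability at least
$1-\exp(-d)$,
\[
 \Prb[e_{S+j}=1\mid S,e_S,\ldots,e_{S+j-1}]\le\frac{24d}{K}
 \qquad\text{for all }0\le j<K.
\]
The law of $S$ and these conditional probabilities are computable in polynomial time.
\end{lemma}
\begin{proof}
Put $\eta=2d/K$. Draw $J\in\{0,\ldots,K-1\}$, independently of $e$, with probabilities
$\phi(j)$ proportional to $(1-\eta)^j$. Pick $g^*$ uniformly among the positions where
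$e$ is $1$, and set $S=g^*-J$. Fix $S$, and relabel the positions so that $S=0$. The
conditional probability of a nonzero $e$ is proportional to the weight
\[
 \Prb_0(e)\cdot\frac1{|e|}\sum_{g:e_g=1}\phi(g),
\]
where $\Prb_0$ is the unconditioned product law.

Suppose that the prefix before position $j$ contains a $1$. Changing $e_j$ from $0$ to
$1$ multiplies $\Prb_0(e)$ by at most $2/K$. It at most doubles the average of $\phi$,
since $\phi$ is decreasing. The conditional probability that $e_j=1$ is therefore at
most $4/K$.

Suppose instead that the prefix is zero and $j\le K/2$. The completions with $e_j=1$
have total weight at most $\phi(j)/K$. Every unit vector has $\Prb_0$-probability at
least $1/(6K)$, so all completions together have weight at least
\[
 \frac1{6K}\sum_{g=j}^{K-1}\phi(g)\ge\frac{\phi(j)}{12K\eta}.
\]
The conditional probability is at most $12\eta=24d/K$. These two cases cover every $j$
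unless $J>K/2$, which has probability at most $(1-\eta)^{K/2}\le\exp(-d)$.

Finally, the sum of $\Prb_0(e)\sum_{g:e_g=1}\phi(g)$ over $|e|=i$ is the coefficient of
$Y^iZ$ in $\prod_g\bigl(1-p_g+p_gY(1+Z\phi(g))\bigr)$. A prefix is imposed by keeping
only the matching part of each of its factors. All the required weights can thus be
computed by multiplying polynomials.
\end{proof}

\paragraph{The example generator.}
Given $\ek$, the gate $G$, and the numbers $P_\xi$, proceed as follows.
\begin{enumerate}
\item Draw independent $\xi_g\sim\mathrm{Bin}(N,1/2)$ for $g\in\Z_K$. Abort if one of
them is not typical. Put $p_g=P_{\xi_g}$.
\item Draw a label that equals $0$ with probability $\prod_g(1-p_g)$. If it is $0$, set
$S=0$. Otherwise draw $S$ from its law in Lemma~\ref{lem:start}.
\item For $g=S,S+1,\ldots,S+K-1$, build the following circuit $\Theta$. On input
$\sigma$, it computes $e_{g'}=\Phi_\sigma(z^{g'})$ for the groups already generated.
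If the label is $1$, it takes $r$ to be the conditional probability that $e_g=1$ in
Lemma~\ref{lem:start}. If the label is $0$, or if that probability is undefined or
exceeds $24d/K$, it takes $r=0$. It returns $\theta(\xi_g,r)$. Call
$\Sample(\ek,\Theta)$ repeatedly, and let $z^g$ be the first output of weight $\xi_g$.
\item Return the point $(z^g)_g$ and the label.
\end{enumerate}
Since $KP=\ln2+O(P)$, Lemma~\ref{lem:slice} places every $p_g$ in $[1/(2K),1/K]$.
Each circuit $\Theta$ has size $\poly(n_d)$.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(a)] If every call to $\Sample$ returns a fresh exact sample from
$\nu_{\sigma,\Theta(\sigma)}$, then the output is within $2^{-d}$ of $(X,F_\sigma(X))$
with $X\sim\U_{KN}$. The expected number of calls is at most $n_d$.
\item[(b)] If every call returns a fresh exact sample from $\mu$, then given the
returned point, the label is $0$ with probability $1/2\pm2^{-2\sqrt d}$.
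\end{enumerate}
\end{lemma}
\begin{proof}
A true example can be drawn in four stages: the weights $\xi_g$, the label, the pattern
$e_g=\Phi_\sigma(z^g)$, and the points $z^g$. Given the weights and label $1$, the
pattern has the law in Lemma~\ref{lem:start}; given label $0$, it is zero. Given the
weights and the pattern, the points are independent with laws
$\U^{\xi_g}(\,\cdot\mid\Phi_\sigma=e_g)$. By Lemma~\ref{lem:slice}, the generator draws
from this distribution one group at a time, unless a weight is not typical or a
conditional probability exceeds $24d/K$. By Hoeffding's inequality and
Lemma~\ref{lem:start}, these events have probability at most
$2K\exp(-2d)+\exp(-d)\le2^{-d}$. A weight $\xi$ is requested with probability at most
$\U_N(|z|=\xi)$ and then needs at most $2/\U_N(|z|=\xi)$ calls in expectation. The
expected total is at most $2K(N+1)\le n_d$.

In (b), the points are independent of the label given their weights. Given the returned
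point, the label is therefore $0$ with probability $\prod_g(1-p_g)$. By
Lemma~\ref{lem:slice}, this is $1/2+O(2^{-3\sqrt d})$.
\end{proof}

\section{The high-order gate theorem and the main reduction}\label{sec:main}

The one remaining ingredient is the gate. We construct it in
Sections~\ref{sec:mixture} and~\ref{sec:calibration}.

\begin{theorem}[High-order gate theorem]\label{thm:gate}
There is an absolute constant $c_1>0$ such that a $(w,t)$-gate exists whenever $w$ is a
sufficiently large even integer and $1\le t\le c_1w/\log w$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:gate}]
Use the parameters~\eqref{eq:parameters}. By~\eqref{eq:sizes}, a $(w,t)$-gate exists,
and $n\ge n_d$ if $C$ is large enough. Hardwire the gate and the numbers $P_\xi$.

On input $\ek$, the distinguisher runs the example generator $2T$ times. It rejects if a
run aborts or if the total number of calls to $\Sample$ would exceed $200T^2$. It pads
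the points to length $n$ with independent fair bits and runs the learner on the first
$T$ examples. It accepts if the hypothesis errs on at most a fraction
$1/2-2^{-\sqrt d-1}$ of the other $T$ examples. The learner and the hypothesis are
stopped after $T$ steps. This is a randomized circuit of size $T^{O(1)}$, with an
absolute exponent.

In the real case, replace every call to $\Sample$ by an exact sample from
$\nu_{\sigma,\Theta(\sigma)}$. By Lemma~\ref{lem:sample}, the acceptance probability
changes by at most $400T^22^{-d}=o(1)$. By Lemma~\ref{lem:examples}(a) and Markov's
inequality, removing the limit on calls changes it by at most
$2Tn_d/(200T^2)\le1/100$. Replacing the generated examples by true examples of
$F_\sigma$ changes it by at most $2T2^{-d}$. The learner now succeeds with probability
at least $2/3$. Since $T2^{-2\sqrt d}\to\infty$, Hoeffding's inequality shows that a
successful hypothesis is accepted with probability $1-o(1)$. The original acceptance
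probability is thus at least $2/3-1/100-o(1)$.

In the null case, replace every call by an exact sample from $\mu$, again at a cost of
$o(1)$. Removing the limit on calls can only increase the acceptance probability.
Condition on no run aborting. By Lemma~\ref{lem:examples}(b), any fixed hypothesis errs
on each test example independently with probability at least $1/2-2^{-2\sqrt d}$. The
acceptance probability is $o(1)$ by Hoeffding's inequality.

By Lemma~\ref{lem:enc}, a true evaluation key gives the real case, and uniform matrices
give the null case, each with probability $1-o(1)$. The advantage therefore exceeds
$1/2$, and some fixing of the coins preserves it.
\end{proof}

\section{Approximating a linear response by a positive mixture}\label{sec:mixture}

From here on, only $w$, $t$, and the notation in~\eqref{eq:gate-parameters} are
retained. It suffices to construct the gate eventually along every sequence with
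$w\to\infty$ and $t\log w=o(w)$, since a failure of Theorem~\ref{thm:gate} would give
such a sequence of counterexamples. Asymptotic notation refers to this sequence.

In the next lemma, $u$ stands for the normalized weight $2|x|/m$. The factor $u^w$ will
come from a conjunction of $w$ random variables, and the function $1-e^{-\lambda u^W}$
from a random DNF of width $W$.

\begin{lemma}\label{lem:mixture}
There are $a_0\ge0$ and a function $\rho:(0,8w]\to[0,\infty)$ with
$a_0+\int\rho\le1$ such that, whenever $u>0$ and $u^W\in[1/2,2]$,
\[
 \abs{\frac{1+2w(u-1)}{u^w}-\frac{1+u^t}{4}-a_0
   -\int_0^{8w}\bigl(1-e^{-\lambda u^W}\bigr)\rho(\lambda)\,d\lambda}\le2^{-w}.
\]
\end{lemma}
\begin{proof}
Put $y=u^W$, $\beta=w/W$, and $\lambda_0=w^{-10}$. Note that $\beta\log w\to0$. The first
two terms equal
\[
 g(y)=y^{-\beta}+2w\bigl(y^{-\beta+1/W}-y^{-\beta}\bigr)-\tfrac14-\tfrac14y^{t/W},
 \qquad g(1)=\tfrac12.
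\]
For $s<1$, let $\psi_s(\lambda)=s\lambda^{-s}/\Gamma(1-s)$. Then
\[
 y^s-1=\int_0^\infty(e^{-\lambda}-e^{-\lambda y})\,\psi_s(\lambda)\,\frac{d\lambda}\lambda,
\]
because both sides vanish at $y=1$ and their derivatives agree by the Gamma integral.
Hence $g(y)-1/2$ has the same representation with
\[
 \psi=\psi_{-\beta}+2w(\psi_{-\beta+1/W}-\psi_{-\beta})-\tfrac14\psi_{t/W}.
\]
For $|s|\le\beta$, the derivative
\[
 \partial_s\psi_s(\lambda)=\frac{\lambda^{-s}}{\Gamma(1-s)}
 \Bigl(1-s\ln\lambda+s\,\frac{\Gamma'(1-s)}{\Gamma(1-s)}\Bigr)
\]
is $1+o(1)$ uniformly on $[\lambda_0,8w]$, and is $O(\max(\lambda,1/\lambda)^{1/4})$
everywhere. Since $\psi_0=0$ and $t=o(w)$, the mean value theorem gives
\begin{equation}\label{eq:psi}
 \psi(\lambda)=(1+o(1))\beta\ \text{ on }[\lambda_0,8w],\qquad
 |\psi(\lambda)|\le\max(\lambda,1/\lambda)^{1/4}\ \text{ on }(0,\infty).
\end{equation}

The function $\psi$ can be negative near zero, so we replace that part. Let $\rho_0=1$ on
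$(0,\lambda_0)$ and $\rho_0(\lambda)=\psi(\lambda)/\lambda$ for $\lambda\ge\lambda_0$. Then
\[
 g(y)=\tfrac12+R(y)+\int_0^\infty(e^{-\lambda}-e^{-\lambda y})\rho_0(\lambda)\,d\lambda,
 \qquad
 R(y)=\int_0^{\lambda_0}(e^{-\lambda}-e^{-\lambda y})
     \Bigl(\frac{\psi(\lambda)}\lambda-1\Bigr)d\lambda.
\]
The function $R$ is entire and $R(1)=0$. For $\operatorname{Re}y\ge0$, we have
$|e^{-\lambda}-e^{-\lambda y}|\le\lambda|y-1|\le\lambda|y+1|$, so
$|R(y)|\le w^{-7}|y+1|$ by~\eqref{eq:psi}. Set
\[
 \phi(y)=1-\Bigl(\frac{y-1}{y+1}\Bigr)^w,\qquad \Omega=R\,\phi^3.
\]
On the same half-plane, $|\phi(y)|\le2w/|y+1|$, and so $|\Omega(y)|\le8w^{-4}/|y+1|^2$.
Cauchy's formula on this half-plane gives, for $y>0$,
\[
 \Omega(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\Omega(\mathrm is)}{y-\mathrm is}\,ds
 =\int_0^\infty e^{-\lambda y}\rho_1(\lambda)\,d\lambda,\qquad
 \rho_1(\lambda)=\frac1{2\pi}\int_{\mathbb R}\Omega(\mathrm is)e^{\mathrm is\lambda}\,ds,
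\]
where $\pi$ denotes the usual constant. The function $\rho_1$ is real and
$|\rho_1|\le4w^{-4}$. Put $\rho=\rho_0-\rho_1$. Since $\Omega(1)=0$,
\[
 g(y)=\tfrac12+\bigl(R(y)-\Omega(y)\bigr)
   +\int_0^\infty(e^{-\lambda}-e^{-\lambda y})\rho(\lambda)\,d\lambda.
\]

For $y\in[1/2,2]$, we have $|y-1|/|y+1|\le1/3$, so $|R(y)-\Omega(y)|\le3^{-w}$. Beyond
$8w$ we have $|\rho|\le1$, so that part of the integral is at most $2e^{-4w}$ in absolute
value. On $(0,8w]$, \eqref{eq:psi} gives $\rho_0\ge w^{-2}$, and hence $\rho\ge0$. It also
gives $\int_0^{8w}\rho=O(\beta\log w)=o(1)$. The lemma follows with
$a_0=\frac12-\int_0^{8w}(1-e^{-\lambda})\rho(\lambda)\,d\lambda$.
\end{proof}

\section{Calibrating the Fourier coefficients}\label{sec:calibration}

We sample formulas from the mixture and then remove the sampling error by a fixed-point
argument. All norms in this section are taken under $\U_m$.

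\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Let $\mathcal S$ be the family of subsets of $[m]$ of size at most $t$, and put
$D=|\mathcal S|\le(m+1)^t=2^{o(w)}$. Write $x_S=\prod_{i\in S}x_i$, and let $\mathsf P$ be
the orthogonal projection onto polynomials of degree at most $t$. Set
$u=2|x|/m=1+\frac1m\sum_i\chi_i$. Call $x$ \emph{central} if $|u-1|\le1/(2W)$. At central
points, $u^w$ and $u^W$ lie in $[1/2,2]$. By Hoeffding's inequality and $u\le e^{u-1}$,
\begin{equation}\label{eq:central}
 \Prb[x\text{ is not central}]\le2e^{-m/(8W^2)}\le2^{-4w},\qquad
 \E u^j\le e^{j^2/(2m)}\le2\quad(0\le j\le4w).
\end{equation}
Expanding $u^t=(2/m)^t(\sum_ix_i)^t$ gives
\[
 \frac{1+u^t}4=\sum_{S\in\mathcal S}c_Sx_S,\qquad \frac{m^{-t}}4\le c_S\le2^t.
\]

\paragraph{Random templates.}
A \emph{trigger} is the conjunction of $w$ variables drawn uniformly with replacement. A
\emph{pool of rate $\lambda$} is a disjunction of independent conjunctions, each of $W$
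variables drawn with replacement, whose number is Poisson with mean $\lambda2^W$. At a
fixed $x$, a trigger accepts with probability $2^{-w}u^w$, and a pool accepts with
probability $1-e^{-\lambda u^W}$.

A \emph{main template} is a trigger with probability $a_0$. With density $\rho(\lambda)$,
it is the conjunction of a trigger and an independent pool of rate $\lambda$. With the
remaining probability it is zero. An \emph{$S$-template} is the product of a trigger and
$x_S$. Let $\bar H_*$ and $\bar H_S=2^{-w}u^wx_S$ be their expectations. Then
\begin{equation}\label{eq:mean}
 \Bigl\|2^w\Bigl(\bar H_*+\sum_Sc_S\bar H_S\Bigr)-\bigl(1+2w(u-1)\bigr)\Bigr\|_1\le2^{2-w}.
\end{equation}
Indeed, Lemma~\ref{lem:mixture} bounds the difference by $2^{1-w}$ at central points. The
other points contribute $O(w2^{-2w})$ by~\eqref{eq:central} and the Cauchy--Schwarz
inequality. Since $am=2wp$, we also have, uniformly in $x$,
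\begin{equation}\label{eq:linear}
 1-\pi=p\bigl(1+2w(u-1)\bigr)+O(w^2p^2).
\end{equation}

\paragraph{Fixing the lists.}
Put $L=2^{w/2}$, so that $L2^{-w}=p$. Independently draw a list of $L$ main templates and,
for each $S\in\mathcal S$, a list of $\lfloor2c_SL\rfloor+1$ $S$-templates. There are
$L2^{o(w)}$ templates in all. Each of the following properties holds with probability at
least $9/10$, so we may fix lists that have all three.
\begin{enumerate}
\item[(i)] The main templates have at most $10L(1+8w2^W)$ terms in total. This is Markov's
inequality.
\item[(ii)] The sum of $\E_x[HH']$ over all pairs of distinct list entries $H,H'$ is at
most $p^22^{o(w)}$. By~\eqref{eq:central}, each pair contributes at most $2\cdot4^{-w}$ in
expectation.
\item[(iii)] For every prefix of every list, each Fourier coefficient of degree at most $t$
of the sum of the prefix is within $p2^{-w/4+o(w)}$ of its expectation. To see this, note
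that each variable of a trigger repeats an earlier one with conditional probability at most
$w/m$. The squared measure of a trigger thus has mean at most
$4^{-w}(1+3w/m)^w\le2\cdot4^{-w}$. This bounds the variance of any coefficient of a
template. Now apply Kolmogorov's maximal inequality to each of the $D(D+1)$ pairs of a
coefficient and a list.
\end{enumerate}
Applying (iii) to consecutive prefixes shows that every template in the lists has measure
at most $p2^{-w/4+o(w)}$.

\paragraph{A continuous family of disjunctions.}
For $s\in[0,1]$, define
\[
 J_s(x)=\min\Bigl\{1,\ \max\Bigl\{0,\ s2^m-\sum_{i=1}^m2^{i-1}(1-x_i)\Bigr\}\Bigr\}.
\]
This function is continuous in $s$, with $J_0=0$ and $J_1=1$, and is Boolean at all but at
most one point. Its integer part tests whether the binary number $x$ is at least a given
threshold. Such a test is a monotone DNF with at most $m+1$ terms: one for equality, and
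one for each position at which $x$ can first exceed the threshold.

Let $\mathcal Q$ be the set of polynomials $v=\sum_{S\in\mathcal S}v_Sx_S$ with
$|v_S|\le c_S$ for all $S$. Given $v\in\mathcal Q$, write $(c_S+v_S)L=j_S+s_S$, where $j_S$
is an integer and $0\le s_S<1$. Let $G_v$ be the pointwise maximum of all the main
templates, the first $j_S$ templates of each $S$-list, and the next template of each
$S$-list multiplied by $J_{s_S}$. The map $v\mapsto G_v$ is continuous on $\mathcal Q$.

By (ii) and the bound on single templates, $G_v$ is within $p2^{-w/4+o(w)}$ in $L^1$ of the
sum of its complete templates. By (iii), its coefficients of degree at most $t$ are
therefore within $p2^{-w/4+o(w)}$ of those of
\[
 L\Bigl(\bar H_*+\sum_S(c_S+v_S)\bar H_S\Bigr)
 =p\,2^w\Bigl(\bar H_*+\sum_Sc_S\bar H_S\Bigr)+p\,u^wv.
\]
Put $\mathsf Av=\mathsf P(u^wv)$. Combining this with~\eqref{eq:mean}
and~\eqref{eq:linear}, we obtain
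\begin{equation}\label{eq:residual}
 \mathsf P\bigl(G_v-(1-\pi)\bigr)=p\bigl(\mathsf Av+\mathsf r(v)\bigr),\qquad
 \norm{\mathsf r(v)}_2\le2^{-w/5}\quad(v\in\mathcal Q),
\end{equation}
where $\mathsf r$ is continuous.

\paragraph{The fixed point.}
Every polynomial $v$ of degree at most $t$ satisfies $\norm v_\infty^2\le D\norm v_2^2$.
Hence, by~\eqref{eq:central},
\[
 \ip{v}{\mathsf Av}=\E[u^wv^2]\ge\tfrac12\bigl(1-D2^{-4w}\bigr)\norm v_2^2
 \ge\tfrac14\norm v_2^2.
\]
Thus $\mathsf A$ is invertible on these polynomials, and its inverse has norm at most $4$.
By M\"obius inversion, the coefficient of $x_S$ in such a polynomial is at most $2^t$ times
its sup norm. The coefficient of $x_S$ in $\mathsf A^{-1}\mathsf r(v)$ is therefore at most
$2^{t+2}\sqrt D\,2^{-w/5}\le c_S$ in absolute value. So
$v\mapsto-\mathsf A^{-1}\mathsf r(v)$ maps the compact convex set $\mathcal Q$ continuously
into itself. By Brouwer's theorem it has a fixed point $v^*$, and~\eqref{eq:residual} gives
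$\mathsf P(1-G_{v^*}-\pi)=0$.

Let $G=\lfloor G_{v^*}\rfloor$. This is the monotone DNF obtained by replacing each
$J_{s_S}$ with its integer part. It differs from $G_{v^*}$ at no more than $D$ points, so
each Fourier coefficient changes by at most $D2^{-m}\le2^{w-m}$. By (i), its number of
terms is at most
\[
 10L(1+8w2^W)+L2^{o(w)}+D(m+1)\le2^{2W}.
\]
Hence $G$ is a $(w,t)$-gate.
\end{proof}

\end{document}
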